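# Closed-form cost estimates for pilot allocation over Markovian fading channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pilot allocation over $K$-state Markovian fading channels. The base station adapts its transmission to the last measured state, and we assume that the resulting throughput loss does not decrease with the age of the measurement. Larrañaga et al. make this problem tractable by letting every pilot return a fresh steady-state sample, so that only the steady-state law and the loss curves matter. We ask what these data determine in the original model.

For each state, consider the elementary problem in which every pilot returns that state. For reversible channels, we prove that the optimal cost of a single user with priced pilots lies between $1/24$ and $2/\ln 2$ times the steady-state average of these $K$ elementary costs. The constants do not depend on $K$, the mixing time or the price. For doubly stochastic channels the same formula is accurate up to a factor $O(\log K)$, and no bounds based on the same data can improve this order. The steady-state approximation itself overestimates the cost by a factor of at most 2, but can underestimate it by any factor. We also give a closed-form index whose threshold rule is within a factor 2 of optimal in the priced problem, with or without reversibility.

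## I. Introduction

A base station (BS) in a TDD system learns the channels of its users from uplink pilots. With $M$ pilots for $N>M$ users, some users must be served on the basis of old measurements. A measurement ages at a speed that depends on the state that was measured, so a good scheduler returns sooner to some states than to others. This makes the problem difficult: the schedule depends on the measured states, and the law of the measured states depends on the schedule.

Larrañaga et al. [1] formulate the problem as a restless bandit [2] and break this loop with an approximation, in which each pilot returns an independent sample of the steady-state law. They obtain Whittle's index in closed form for any number $K$ of states. Their formulas use only the steady-state law and the $K$ curves that describe how the reward decays with age.

To estimate the error, they bound the true single-user value by those of two auxiliary models. These bounds turn out to be the best and the worst of $K$ *frozen* problems, where in the $j$th problem every pilot returns state $j$. The two bounds can be arbitrarily far apart in ratio.

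We ask where the true value lies between them, and how closely the steady-state law and the reward curves determine it.

Previous work gives explicit indices for two-state channels [3], factor-2 policies for two-state and monotone bandits [4], and threshold results when an observation restarts the process [5]. For general chains that are unaffected by observation, waiting times and indices are computed by dynamic programming from the full transition matrix [6]–[8]. These methods solve a given instance but provide no formula for its value. Saurav et al. [9] study the priced single-source problem and show that the greedy rule has an unbounded approximation ratio. We know of no earlier formula that estimates the optimal cost within universal constants for reversible chains with arbitrarily many states.

We assume throughout that rewards come from adapting the transmission to the belief and, as in [1], that they do not increase with age. *Cost* means lost throughput plus the price paid for pilots. Our contributions are as follows.

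- For reversible channels, the optimal single-user cost is within universal constants of the steady-state average of the frozen costs (Theorem 3). This is our main result.
- For doubly stochastic channels, this average is accurate up to a factor $O(\log K)$ (Corollary 1). Two such channels can have the same steady-state law and the same curves while their costs differ by a factor of order $\log K$ (Theorem 4).
- The approximation of [1] never gives more than twice the true cost, and the factor 2 is sharp. It can be too optimistic by any factor, and its thresholds can be suboptimal by any factor, already for symmetric three-state channels (Proposition 1).
- The loss accumulated since the last pilot is an index whose threshold rule is within a factor 2 of optimal for the priced single-user problem in the original model (Theorem 1).

Three ingredients come from elsewhere. A frozen problem is a single-source age-of-information problem [10]. Balancing an accumulated loss against a fixed charge is a familiar idea in online algorithms [11], and cost balancing is also used in inventory control [12]. Reversibility enters through the maximal inequality of Stein [13] and Rota [14].

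Section II presents the model. Section III introduces the frozen problems and the index, and Section IV estimates the optimal cost. Section V returns to the per-slot pilot constraint with many users. Section VI works out two examples. The longer proofs are in the Appendix.

## II. Model Description

Time is slotted. The channels of the $N$ users are independent irreducible Markov chains, not necessarily aperiodic or identical. We omit the user index when possible. A channel $X_t\in\{1,\dots,K\}$ has transition matrix $P$, $\tau$-step probabilities $p^{(\tau)}_{jk}$ and steady-state law $p=(p_1,\dots,p_K)$. Channels start in steady state, and their states in slot 0 are known to the BS. We write $\mathbb E_j$ for expectation given $X_0=j$, and $d_j$ or $d(j)$ for a function of the state.

In each slot the BS allocates pilots to at most $M$ users and learns their current states. It receives no other channel information. It then chooses for every user a transmission mode $a$ from a finite set, for instance a precoder and a code rate. Mode $a$ yields rate $r(k,a)$ in state $k$. The loss relative to perfect channel knowledge is
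$$\ell(k,a)=\max_{a'}r(k,a')-r(k,a)\ge 0 .$$
If state $j$ was measured $\tau$ slots ago, the smallest expected loss is
$$c_j(\tau)=\min_a\sum_k p^{(\tau)}_{jk}\,\ell(k,a).$$
We call $c_j$ the *loss curve* of state $j$. Note that $c_j(0)=0$. We set
$$A_j(T)=\sum_{\tau=0}^{T-1}c_j(\tau),\qquad A_j(0)=0 .$$

The following assumption is in force throughout.

**Assumption 1.** Every $c_j$ is non-decreasing, and not all the $c_j$ vanish identically.

The first part is Assumption A2 of [1]. The second excludes users who never need a pilot.

**Remark 1.** For the *matching loss* $\ell(k,a)=\mathbf 1_{\{k\ne a\}}$ we have $c_j(\tau)=1-\max_k p^{(\tau)}_{jk}$. Up to scale, this is the loss used in the numerical study of [1]. Its curves are non-decreasing whenever $P$ is doubly stochastic.

Arbitrary monotone curves are allowed in [1]. We require them to come from a rate function, which ensures that a more recent measurement is more useful on average.

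**Lemma 1.** For every finite stopping time $\rho$ of the channel and all $t,T\ge0$,
$$c_j(t)\ge \mathbb E_j\big[c_{X_\rho}(t-\rho)\,;\,\rho\le t\big],\qquad A_j(T)\ge \mathbb E_j\, A_{X_\rho}\big((T-\rho)^+\big).$$

*Proof.* Let $a$ attain the minimum in $c_j(t)$. Since $\ell\ge0$, we have $c_j(t)\ge\mathbb E_j[\ell(X_t,a);\rho\le t]$. Conditioning on the channel up to time $\rho$ gives the first inequality. Summing over $t<T$ gives the second. ∎

By Lemma 1 and irreducibility, if one curve vanishes identically then all do. Hence $A_j(T)\to\infty$ for every $j$.

### A. Throughput maximization problem

With perfect channel knowledge, a user has average rate $R^1=\sum_kp_k\max_a r(k,a)$. Under any policy, its long-run throughput is $R^1$ minus its long-run average loss. Maximizing throughput is therefore equivalent to minimizing loss. In the notation of [1], the active reward is $R^1$ and the passive reward is $R(\vec\pi_j^\tau,0)=R^1-c_j(\tau)$.

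## III. Lagrangian Relaxation and a Closed-Form Index

Relaxing the pilot constraint with a multiplier $W>0$ separates the users. Each user pays $W$ per pilot in addition to its loss. Its optimal cost is
$$\gamma=\inf_{\text{policies}}\ \liminf_{H\to\infty}\frac1H\,\mathbb E\sum_{t=0}^{H-1}\Big(\ell(X_t,a_t)+W\mathbf 1_{\{\text{pilot in slot }t\}}\Big).$$
Policies may depend on the history and may be randomized. The optimal reward with subsidy $W$ in [1] is $g(W)=R^1+W-\gamma$. All approximation factors below refer to costs.

### A. Frozen problems and the steady-state approximation

**Definition 1.** The *frozen cost* of state $j$ and the *average frozen cost* are
$$f_j=\inf_{T\ge1}\frac{W+A_j(T)}{T},\qquad \bar f=\sum_{j=1}^Kp_jf_j, \tag{1}$$
where $T$ ranges over the integers.

In terms of costs, the bounds $g^{min}\le g\le g^{max}$ of [1, Sec. IV and App. H] read
$$\min_j f_j\le\gamma\le\max_j f_j. \tag{2}$$
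The optimal cost of the steady-state approximation is
$$\gamma^{app}=\inf_{T_1,\dots,T_K\ge1}\frac{W+\sum_jp_jA_j(T_j)}{\sum_jp_jT_j}, \tag{3}$$
where $T_j$ is the waiting time after measuring $j$.

Both $\bar f$ and $\gamma^{app}$ are averages of the ratios $(W+A_j(T_j))/T_j$. The first uses the weights $p_j$. The second uses weights proportional to $p_jT_j$, which favors states whose measurements age slowly.

### B. The accumulated-loss index

**Definition 2.** The index of a user whose state was measured as $j$, $\tau$ slots ago, is
$$I_j(\tau)=\sum_{s=1}^{\tau}c_j(s)=A_j(\tau+1).$$
The *index rule* at price $W$ requests a pilot as soon as the index reaches $W$. After measuring $j$, it therefore waits
$$S_j=\min\{\tau\ge1: I_j(\tau)\ge W\}$$
slots, using in each slot the mode that attains $c_j(\tau)$.

The rule measures the channel at times $t_0=0$ and $t_{k+1}=t_k+S(X_{t_k})$. Let $n(H)=\#\{k:t_k<H\}$. The pilot rate $\mu=\lim_H\mathbb E\,n(H)/H$ exists, because the last measured state and its age form a finite Markov chain.

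The next theorem concerns the original model, with no approximation of the transitions. It is proved in Appendix A.

**Theorem 1.** Under Assumption 1, for every $W>0$, the index rule has average loss at most $W\mu$, and $W\mu\le\gamma$. In particular its cost is at most $2\gamma$, and
$$W\mu\le\gamma\le2W\mu .$$

## IV. Error Estimation

We now compare $\gamma$ with the frozen costs. The lower bounds use the following form of weak duality, also proved in Appendix A.

**Lemma 2.** Suppose that $d:\{1,\dots,K\}\to\mathbb R$ satisfies
$$\mathbb E_j\sum_{s=0}^{T-1}d(X_s)\le W+A_j(T)\qquad\text{for all } j \text{ and all } T\ge1. \tag{4}$$
Then $\gamma\ge\sum_jp_jd_j$.

We also need three properties of the frozen costs, proved in Appendix B. Put $\sigma_j=W/f_j$.

**Lemma 3.** Under Assumption 1, for all $j$ and all integers $\tau,u\ge0$:

- (a) $1\le\sigma_j\le S_j$;
- (b) $c_j(\tau)\ge f_j-W/(\tau+1)$;
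- (c) $f_j\ge\mathbb E_j\big[W/(u+\sigma(X_u))\big]$.

### A. General channels

**Theorem 2.** Under Assumption 1, for every $W>0$,
$$\max_{x>0}\ x\sum_{j:\,f_j\ge x}p_j\ \le\ \gamma\ \le\ \frac{2}{\ln2}\,\bar f .$$
Moreover, the pilot rate of the index rule satisfies $W\mu\le\bar f/\ln2$.

The proof is in Appendix C. The choice $x=\min_jf_j$ recovers the lower bound in (2). The upper bound replaces the maximum in (2) by a constant times the mean.

**Corollary 1.** Under Assumption 1, with $p_{\min}=\min_jp_j$,
$$\frac{\bar f}{1+\ln(1/p_{\min})}\le\gamma\le\frac2{\ln2}\,\bar f .$$
For doubly stochastic $P$, the denominator on the left is $1+\ln K$.

*Proof.* Order the states so that $f_1\ge\dots\ge f_K$, and let $q_k=p_1+\dots+p_k$. Theorem 2 gives $f_k\le\gamma/q_k$. For $k\ge2$ we have $p_k/q_k\le\ln(q_k/q_{k-1})$. Hence $\bar f\le\gamma\sum_kp_k/q_k\le\gamma\,(1+\ln(1/p_1))$. ∎

### B. Reversible channels

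A channel is *reversible* if $p_jp_{jk}=p_kp_{kj}$ for all $j,k$. Symmetric matrices are reversible, and so are the birth-and-death chains commonly used to model fading [15]. For reversible channels the logarithm disappears.

**Theorem 3.** Let the channel be reversible and satisfy Assumption 1. Then, for every $W>0$,
$$\frac1{24}\sum_{j=1}^Kp_j\inf_{T\ge1}\frac{W+A_j(T)}T\ \le\ \gamma\ \le\ \frac2{\ln2}\sum_{j=1}^Kp_j\inf_{T\ge1}\frac{W+A_j(T)}T .$$

The proof is in Appendix D, and its idea is as follows. The average $\bar f$ can be much larger than $\gamma$ when the channel counts down to a predictable change. One well-timed pilot then suffices, whereas $\bar f$ charges $W/u$ to the state that is $u$ slots before the change, for every $u$. In a reversible channel, a maximal inequality rules out such countdowns on a set of states that carries three quarters of $\bar f$.

Without reversibility, no other formula in the same data avoids the logarithm. The next theorem is proved in Appendix E.

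**Theorem 4.** For infinitely many $K$, there are two irreducible doubly stochastic $K$-state channels that satisfy Assumption 1 and have the following properties. They have the same loss function and, state by state, the same loss curves. At $W=1/2$, the ratio of their optimal costs is at least $(\log_2K-1)/4$.

Thus any lower and upper bounds on $\gamma$ that depend only on $W$, $p$ and the loss curves differ by a factor $\Omega(\log K)$ on some doubly stochastic channels. Corollary 1 attains this order. Theorem 1 shows that the same data nevertheless suffice to schedule within a factor 2.

### C. Accuracy of the steady-state approximation

**Proposition 1.** Under Assumption 1, the following hold.

- (i) $\gamma^{app}\le2\gamma$ for every channel and every $W>0$.
- (ii) The constant 2 cannot be reduced, even for doubly stochastic channels with the matching loss.
- (iii) For every $C$, there are a price $W$ and a symmetric three-state channel with the matching loss such that $\gamma>C\gamma^{app}$, and such that the waiting times that are optimal in (3) cost more than $C\gamma$ in the original model.

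Part (i) is proved in Appendix F. Parts (ii) and (iii) are proved in Section VI. Part (iii) is consistent with the asymptotic optimality result of [1], which concerns the approximate model.

## V. The Many Users Setting

We now restore the per-slot constraint. Fix finitely many classes of users, with a fraction $\delta_i$ of the users in class $i$, and consider values of $N$ for which every $\delta_iN$ is an integer. Let $M=\lfloor\lambda N\rfloor$ with $0<\lambda<1$. Denote by $D_N(\lambda)$ the infimum of the long-run average loss per user, over policies that use at most $M$ pilots in every slot.

Let $\bar f_i(W)$ be the average frozen cost of class $i$, and define for $z>0$
$$\bar D(z)=\sup_{W>0}\Big\{\sum_i\delta_i\bar f_i(W)-Wz\Big\}.$$
This is the Lagrangian value of a population in which each user is frozen in a state drawn from its steady-state law. It is finite and non-negative, since $0<f_j\le\max\ell$.

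**Proposition 2.** Suppose that every class satisfies Assumption 1. Then
$$\limsup_{N\to\infty}D_N(\lambda)\le3\,\bar D(\lambda/3).$$
If every class is also reversible, then for every $N$,
$$D_N(\lambda)\ge\tfrac1{24}\,\bar D(24\lambda).$$

The proof is in Appendix G. For many users with reversible channels, the frozen population therefore describes the trade-off between pilots and loss up to a constant factor on each axis.

## VI. Examples

Both examples use the matching loss and are doubly stochastic, so Assumption 1 holds.

### A. A countdown

The states are the pairs $(u,y)$ with $1\le u\le L$ and $y\in\{0,1\}$. If $u>1$, the channel moves to $(u-1,y)$. From $(1,y)$ it moves to $(L,0)$ or $(L,1)$ with equal probability. Let $W=1/2$. Then
$$c_{(u,y)}(\tau)=\tfrac12\mathbf 1_{\{\tau\ge u\}},\qquad A_{(u,y)}(T)=\tfrac12(T-u)^+,\qquad f_{(u,y)}=W/u .$$

Allocating a pilot whenever $u=L$ avoids all loss, so $\gamma\le W/L$. Theorem 2 with $x=W/L$ gives the reverse inequality. Hence
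$$\gamma=\frac WL,\qquad \bar f=\frac WL\sum_{u=1}^L\frac1u .$$
The lower bound of Theorem 2 is thus attained, and $\bar f/\gamma\ge\ln(K/2)$.

Now let $x=2W/(L+1)\le1/2$. We have $xT-A_{(u,y)}(T)\le xu$, with equality at $T=u$. The steady-state mean of $xu$ is $W$, so (3) gives $\gamma^{app}=x$. Therefore $\gamma^{app}/\gamma=2L/(L+1)\to2$, which proves Proposition 1(ii).

### B. One stable state and two volatile states

Fix $W\ge1/2$. For small $\varepsilon>0$ let
$$P=(1-\varepsilon)\begin{bmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{bmatrix}+\frac\varepsilon3\begin{bmatrix}1&1&1\\1&1&1\\1&1&1\end{bmatrix}.$$
For $\tau\ge1$,
$$c_1(\tau)=c_2(\tau)\ge\tfrac12,\qquad c_3(\tau)=1-p_{33}^{(\tau)}=\tfrac23\big(1-(1-\varepsilon)^\tau\big)\le\varepsilon\tau .$$
Thus $f_1=f_2\ge1/2$, and Theorem 2 gives $\gamma\ge1/3$. Using no pilots shows that $\gamma\le2/3$.

Taking the waiting times $(1,1,T)$ in (3) gives $\gamma^{app}\le3W/T+\varepsilon T/2$. Hence $x:=\gamma^{app}\to0$ as $\varepsilon\to0$, and $\gamma/\gamma^{app}\to\infty$.

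The optimal waiting times in (3) maximize $xT-A_j(T)$. Once $x<1/2$, they satisfy $T_1=T_2=1$ and $c_3(T_3-1)\le x$. Apply them to the true channel, and let $Z_t$ be the last state measured up to and including slot $t$. Then $\mathbb P(X_t=3\mid Z_t=3)\ge1-x$, so
$$\mathbb P(Z_t=3)\le\frac1{3(1-x)} .$$
Whenever $Z_t\ne3$, a pilot is used in slot $t+1$. The cost is therefore at least $W\big(1-\frac{1}{3(1-x)}\big)$, which tends to $2W/3\ge W\gamma$. Choosing $W>C$ and then $\varepsilon$ small proves Proposition 1(iii).

## VII. Conclusions

For monotone loss curves that come from a rate function, the steady-state law and the curves determine the optimal single-user cost within universal constants if the channel is reversible. For doubly stochastic channels they determine it within a factor of order $\log K$, and no better. In both cases the estimate is the steady-state average of the frozen costs, whose minimum and maximum are the bounds of [1].

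We have not determined the best constants in Theorem 3. Also, our guarantee for the accumulated-loss index concerns its threshold rule at a given price. Whether serving the $M$ largest indices in every slot has a comparable guarantee is left open.

## Appendix

### A. Proofs of Theorem 1 and Lemma 2

Fix a policy, and let $\xi$ denote all its randomness, which is independent of the channel. Let $\mathcal F_t$ be generated by $\xi,X_0,\dots,X_t$. The BS learns nothing about the channel between pilots. Therefore, given $\mathcal F_t$, the time of the first pilot after $t$ is determined, and so are the modes used before it. If $X_t=j$ and there is no pilot in slots $t+1,\dots,t+\tau$, it follows that
$$\mathbb E\big[\ell(X_{t+\tau},a_{t+\tau})\mid\mathcal F_t\big]\ge c_j(\tau). \tag{5}$$
The same holds when $t$ is a stopping time.

*Proof of Theorem 1.* A cycle of the index rule that starts in state $j$ has expected loss $A_j(S_j)=I_j(S_j-1)<W$. The average loss of the rule is thus at most $W\mu$, and its cost is at most $2W\mu$.

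The times $t_k$ are stopping times of the channel, so they are also defined when an arbitrary policy is used. Condition on $\mathcal F_{t_k}$, with $X_{t_k}=j$, and consider the slots $t_k+1,\dots,t_k+S_j$. Either the policy uses a pilot in these slots and pays $W$, or by (5) its expected loss in them is at least $I_j(S_j)\ge W$.

These intervals are disjoint. Summing over $k$ with $t_k<H$ shows that the expected cost up to slot $H+\max_jS_j$ is at least $W\,\mathbb E\,n(H)$. Hence $\gamma\ge W\mu$. ∎

*Proof of Lemma 2.* Divide the slots $0,\dots,H-1$ into cycles, each beginning at slot 0 or at a pilot. Given the history at the start of a cycle, its initial state $j$ and its length $T$ are determined. By (4) and (5), the conditional expectation of the sum of $d(X_t)$ over the cycle is at most $W$ plus the conditional expected loss in the cycle.

Every cycle except possibly the first begins with a paid pilot. Since the channel is stationary, $H\sum_jp_jd_j$ is at most $W$ plus the expected cost in the first $H$ slots. Divide by $H$ and let $H\to\infty$. ∎

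### B. Proof of Lemma 3

By (1),
$$W+A_j(T)\ge f_jT\qquad\text{for all } T\ge0. \tag{6}$$

(a) Taking $T=1$ gives $f_j\le W$. Since $I_j(S_j)\ge W$ and $c_j$ is non-decreasing, $c_j(\tau)\ge W/S_j$ for all $\tau\ge S_j$. Thus
$$W+A_j(T)\ge W+(T-S_j)^+\,W/S_j\ge WT/S_j$$
for every $T$, and so $f_j\ge W/S_j$.

(b) By monotonicity and (6),
$$(\tau+1)c_j(\tau)\ge A_j(\tau+1)\ge(\tau+1)f_j-W .$$

(c) Let $z_k=W+A_k((T-u)^+)$. We have $uz_k\ge uW$, and (6) gives $\sigma_kz_k\ge W(T-u)$. Adding these inequalities yields $z_k\ge WT/(u+\sigma_k)$. By Lemma 1 with $\rho=u$,
$$W+A_j(T)\ge\mathbb E_j\,z(X_u)\ge T\,\mathbb E_j\frac{W}{u+\sigma(X_u)} .$$
Divide by $T$ and take the infimum. ∎

### C. Proof of Theorem 2

*Lower bound.* Let $B=\{j:f_j\ge x\}$, which we may assume non-empty. Let $\rho\ge0$ be the first time at which the channel is in $B$. Lemma 1 and (6) give
$$W+A_j(T)\ge\mathbb E_j\big[W+A_{X_\rho}((T-\rho)^+)\big]\ge x\,\mathbb E_j(T-\rho)^+\ge\mathbb E_j\sum_{s=0}^{T-1}x\mathbf 1_B(X_s).$$
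Lemma 2 with $d=x\mathbf 1_B$ proves the lower bound.

*Upper bound.* Fix $j$ and write $S=S_j$. For $1\le t\le S$, apply Lemma 3(c) at the state $X_t$ with $u=S-t$. Summing over $t$ gives
$$\mathbb E_j\sum_{t=1}^{S}f(X_t)\ \ge\ W\,\mathbb E_j\sum_{u=0}^{S-1}\frac1{u+\sigma(X_S)}\ \ge\ W\,\mathbb E_j\ln\Big(1+\frac{S}{\sigma(X_S)}\Big).$$
Using $S\ge\sigma_j$ and $1+z\ge2\sqrt z$, we obtain
$$\mathbb E_j\sum_{t=1}^{S}f(X_t)\ \ge\ W\ln2+\frac W2\,\mathbb E_j\big[\ln\sigma(X_0)-\ln\sigma(X_S)\big]. \tag{7}$$

Apply (7) to every cycle of the index rule that starts before slot $H$. The logarithmic terms telescope. The channel is stationary, $f\ge0$ and $\sigma\ge1$, so
$$\big(H+\max_jS_j\big)\bar f\ \ge\ W\ln2\ \mathbb E\,n(H)-\frac W2\ln\max_j\sigma_j .$$
Dividing by $H$ and letting $H\to\infty$ gives $W\mu\le\bar f/\ln2$. Finally, $\gamma\le2W\mu$ by Theorem 1. ∎

### D. Proof of Theorem 3

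The upper bound is part of Theorem 2. For the lower bound we construct a function that satisfies (4).

We use Rota's inequality [14]. If $P$ is reversible, $q>1$ and $\varphi\ge0$, then
$$\sum_jp_j\Big(\sup_{u\ge0}P^{2u}\varphi(j)\Big)^q\le\Big(\frac q{q-1}\Big)^q\sum_jp_j\varphi_j^q. \tag{8}$$
We recall its proof. In the stationary chain, reversibility gives $P^u\varphi(X_u)=\mathbb E[\varphi(X_0)\mid X_u,X_{u+1},\dots]$, which is a reverse martingale in $u$. Its conditional expectation given $X_0$ is $P^{2u}\varphi(X_0)$. Jensen's inequality and Doob's $L^q$ inequality then give (8).

**Step 1: a set of states that carries most of $\bar f$.** Put
$$\varphi_j=f_j^{1/3},\qquad\varphi^*_j=\sup_{u\ge0}P^u\varphi(j),\qquad B=\{j:\varphi_j^*\le3\varphi_j\}.$$
Apply (8) with $q=3$ to $\varphi$ for the even powers, and to $P\varphi$ for the odd powers. Since $P$ is a contraction on $L^3(p)$,
$$\sum_jp_j(\varphi_j^*)^3\le2\cdot\frac{27}8\,\bar f .$$
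Outside $B$ we have $f_j<(\varphi^*_j)^3/27$. Hence $\sum_{j\notin B}p_jf_j\le\bar f/4$, that is,
$$\sum_{j\in B}p_jf_j\ge\frac34\,\bar f. \tag{9}$$

Now fix $j$ and $T\ge1$, and consider the sum
$$\sum_{s=0}^{T-1}f(X_s)\mathbf 1_B(X_s).$$
Write $v=T-s$ for the remaining time. Call the term with index $s$ *early* if $vf(X_s)\ge2W$, and *late* otherwise.

**Step 2: early terms.** Suppose $vf_k\ge2W$. Since $\lfloor3v/4\rfloor+1\ge3v/4$, Lemma 3(b) gives
$$c_k(\lfloor3v/4\rfloor)\ge f_k-\frac{4W}{3v}\ge\frac{f_k}3 .$$
By Lemma 1 with $\rho=T-v$,
$$\mathbb E_j\big[f(X_{T-v})\,;\,vf(X_{T-v})\ge2W\big]\le3\,c_j\big(T-v+\lfloor3v/4\rfloor\big)=3\,c_j\big(T-\lceil v/4\rceil\big).$$
As $v$ runs over $1,\dots,T$, the argument $T-\lceil v/4\rceil$ stays in $\{0,\dots,T-1\}$ and takes each value at most four times. The early terms therefore have expected sum at most $12A_j(T)$.

**Step 3: late terms.** Let $\rho$ be the first $s<T$ such that $X_s\in B$ and $(T-s)f(X_s)<2W$. If there is no such $s$, all late terms vanish.

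Otherwise, condition on the channel up to the stopping time $\rho$, and put $k=X_\rho$ and $U=T-\rho$. Every non-zero late term has $v\le U$ and satisfies
$$f(X_s)=\varphi(X_s)\,f(X_s)^{2/3}\le\varphi(X_s)\,(2W/v)^{2/3}.$$
Because $k\in B$, we have $P^u\varphi(k)\le3\varphi_k$ for all $u\ge0$. The conditional expected sum of the late terms is thus at most
$$\sum_{v=1}^U\Big(\frac{2W}v\Big)^{2/3}P^{U-v}\varphi(k)\ \le\ 3\varphi_k\,(2W)^{2/3}\cdot3U^{1/3}\ =\ 9\,(2W)^{2/3}(Uf_k)^{1/3}\ \le\ 18W .$$
Here we used $\sum_{v\le U}v^{-2/3}\le3U^{1/3}$ and $Uf_k<2W$.

**Step 4: conclusion.** By Steps 2 and 3,
$$\mathbb E_j\sum_{s=0}^{T-1}f(X_s)\mathbf 1_B(X_s)\le18W+12A_j(T).$$
Hence $d=f\mathbf 1_B/18$ satisfies (4). Lemma 2 and (9) give $\gamma\ge\frac1{18}\cdot\frac34\,\bar f=\bar f/24$. ∎

### E. Proof of Theorem 4

**Step 1: a family of channels.** Divide a cycle of $L$ positions into consecutive *epochs*. A state is a triple $(i,y,z)$, where $i$ is a position and $y,z$ are bits. The position advances by one in every slot, and the bits stay unchanged within an epoch. Each boundary between epochs is of one of two types.

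- At a *shift*, $(y,z)$ becomes $(z,z')$, where $z'$ is a fresh fair bit.
- At a *refresh*, both bits are replaced by fresh fair bits.

Every step preserves the uniform law on the bits, so the chain is doubly stochastic, with $K=4L$. It is irreducible if there is at least one refresh. The modes are $a\in\{0,1\}$, and the loss is $\mathbf 1_{\{a\ne y\}}$.

Consider a position from which the next epoch is entered in $u\ge1$ steps. Its *deadline* $\Delta$ is $u$ if the boundary is a refresh. If the boundary is a shift, $\Delta$ is $u$ plus the length of the next epoch. After a measurement at this position, the bit $y$ is known at all ages below $\Delta$ and is uniform at all other ages. The loss curve is therefore $\frac12\mathbf 1_{\{\tau\ge\Delta\}}$.

**Step 2: two channels with the same deadlines.** Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers. Let $m\ge2$ and $L=F_{m+2}$.

Channel I has two epochs, of lengths $F_{m+1}$ and $F_m$, each followed by a refresh. Its deadlines are $1,\dots,F_{m+1}$ and $1,\dots,F_m$.

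Channel II has $m+1$ epochs, of lengths $1,F_1,F_2,\dots,F_m$, which also sum to $L$. The first and the last are followed by a refresh, and the others by a shift. Its deadlines are as follows.

- The first epoch contributes the deadline 1.
- For $1\le k<m$, the epoch of length $F_k$ contributes $F_{k+1}+1,\dots,F_{k+2}$. Together these give $2,\dots,F_{m+1}$.
- The last epoch contributes $1,\dots,F_m$.

The two lists agree with multiplicity. After relabeling the positions of Channel II, the two channels have the same states, loss function, steady-state law and loss curves.

**Step 3: their costs.** In Channel I, a pilot in the first slot of each epoch avoids all loss. Hence $\gamma_{\mathrm I}\le2W/L$.

In Channel II with $W=1/2$, the index rule waits exactly until the deadline. It therefore crosses at most two boundaries from one pilot to the next. There are $m+1$ boundaries every $L$ slots, so $\mu\ge(m+1)/(2L)$. Theorem 1 gives $\gamma_{\mathrm{II}}\ge(m+1)W/(2L)$.

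Thus $\gamma_{\mathrm{II}}/\gamma_{\mathrm I}\ge(m+1)/4$. Since $K=4F_{m+2}\le2^{m+2}$, this ratio is at least $(\log_2K-1)/4$. ∎

### F. Proof of Proposition 1(i)

Let $x=\gamma^{app}$ and $\psi_j=\sup_{T\ge1}\{xT-A_j(T)\}\ge0$. By (3), $\sum_jp_j(xT_j-A_j(T_j))\le W$ for all waiting times. Hence the $\psi_j$ are finite and $\sum_jp_j\psi_j\le W$. Define
$$d_j=x\Big(1-\frac{\psi_j}{2W}\Big).$$
Then $\sum_jp_jd_j\ge x/2$, so by Lemma 2 it suffices to verify (4).

Fix $j$ and $T$, and write $A=A_j(T)$ and $y=(xT-A)^+$. For $1\le v\le T$, Lemma 1 gives
$$\mathbb E_j\psi(X_{T-v})\ge xv-\mathbb E_jA_{X_{T-v}}(v)\ge xv-A .$$
The left-hand side is also non-negative. Therefore
$$x\sum_{v=1}^T\mathbb E_j\psi(X_{T-v})\ge x\sum_{v=1}^T(xv-A)^+\ge\int_0^{xT}(z-A)^+\,dz=\frac{y^2}2 .$$
It follows that
$$\mathbb E_j\sum_{s=0}^{T-1}d(X_s)\le xT-\frac{y^2}{4W}\le A+y-\frac{y^2}{4W}\le A+W .$$
This is (4). ∎

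### G. Proof of Proposition 2

*Lower bound.* From the viewpoint of one user, a feasible policy is a single-user policy whose randomness includes the other channels. Sum the single-user costs and use the bound of $\lambda N$ pilots per slot. By Theorem 3,
$$D_N(\lambda)+W\lambda\ge\frac1{24}\sum_i\delta_i\bar f_i(W).$$
Subtracting $W\lambda$ and taking the supremum over $W$ gives the claim.

*Upper bound.* Take any $W>3\bar D(\lambda/3)/\lambda$. Then
$$\sum_i\delta_i\bar f_i(W)\le\bar D(\lambda/3)+\tfrac13W\lambda\le\tfrac23W\lambda .$$
By Theorem 2, the pilot rates of the index rule satisfy $\sum_i\delta_i\mu_i\le2\lambda/(3\ln2)<\lambda$. We can therefore fix $H$ such that
$$\lambda':=\sum_i\delta_i\,\frac{\mathbb E\,n_i(H)}H<\lambda,$$
where $n_i(H)$ is the count $n(H)$ for class $i$, including the measurement at time 0.

As in [16], we let the real system follow an unconstrained virtual one. Each user draws an independent uniform phase modulo $H$ and starts an *episode* in every slot with that phase. In the virtual system, it requests a pilot at the start of each episode and follows the index rule for the rest of the episode.

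In any slot $t\ge H$, the virtual requests are independent across users. By stationarity of the channels and uniformity of the phases, their expected number is $\lambda'N$. Each cycle has expected loss below $W$, so the expected virtual loss per user is at most $W\lambda'$. By Chebyshev's inequality, the probability of more than $M$ virtual requests in slot $t$ is $O(1/N)$, uniformly in $t\ge H$.

The real policy grants all requests if there are at most $M$ of them. Otherwise it grants none, and the users concerned make no further requests until their next episodes. Real requests are thus always a subset of the virtual ones.

If the virtual count does not exceed $M$ in any of the slots $t-H+1,\dots,t$, then the two systems agree in slot $t$. For $t\ge2H$, the expected real loss per user is consequently at most $W\lambda'+O(H/N)\max\ell$. Hence $\limsup_ND_N(\lambda)\le W\lambda$. Letting $W$ decrease to $3\bar D(\lambda/3)/\lambda$ completes the proof. ∎
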